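# A Sharp Codebook Utilization Law for Vector Quantization of Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A distortion-minimizing vector quantizer uses every codeword, but it need not use them evenly. For squared error and log-concave sources, we determine the worst possible imbalance, up to universal constants, in every dimension $d$ and for every codebook size $K$. Let $\Lambda=1+\log\min\{d,K\}$. First, no codeword of an optimal codebook has probability above $C\Lambda/K$, whatever the source covariance. This requires only that no single codeword can be moved to lower the distortion. Second, the bound is sharp for every pair $(d,K)$: for some log-concave source, every optimal codebook sends 99% of its inputs to $O(K/\Lambda)$ codewords. As $\min\{d,K\}\to\infty$, the worst-case gap between nominal rate and index entropy is therefore $(1+o(1))\log_2\log\min\{d,K\}$ bits. Third, the factor $\Lambda$ disappears for Gaussians of arbitrary covariance, and for whitened log-concave sources when $K\ge2^d$.

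## 1 Introduction

Vector quantization (VQ) underlies many discrete tokenizers [OVK17]. Its best-known failure is codebook collapse, in which a small part of the codebook receives nearly all inputs. Remedies include restarting rarely used codewords [Dha+20], matching distributions [Fan+26b], and switching to scalar quantization [Men+24]. Fang, Mou, Yuan, Kong and Rudner [Fan+26a] argue that distortion should take priority over utilization. In support, they prove that under mild conditions every codeword of a global distortion minimizer has positive probability. That conclusion still allows almost complete collapse.

This paper asks how much utilization distortion minimization actually guarantees. Classical estimates of cell probabilities fix the source and let $K\to\infty$ [Ger79; DFP04; GLP12]. Their constants depend on the source and the dimension, so they do not cover settings such as $d=16$ and $K=2^{16}$. We treat all $d$ and $K$, for log-concave sources and squared error.

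First, we bound the probability of every codeword by $C(1+\log\min\{d,K\})/K$. The bound holds for any codebook that cannot be improved by relocating one codeword, which is an idealized form of a restart. It fails by an exponential factor for general fixed points of Lloyd's algorithm.

Second, we show that the logarithm is necessary, even for global optima and sources with independent coordinates. Exact distortion minimization can thus concentrate almost all usage on a vanishing fraction of the codebook.

Third, we identify log-concave sources for which a constant fraction of the codebook is always effectively used. These include all Gaussians, however ill-conditioned.

The contributions, all for log-concave sources, are:

1. **A finite-size utilization guarantee** with universal constants and no condition on the covariance (Theorem 2).
2. **A matching collapse example for every $d$ and $K$**, which also determines the worst-case entropy deficit to leading order (Theorem 3 and Corollary 4).
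3. **Constant-factor utilization** for sub-Gaussian sources at all rates, and for whitened sources at one or more bits per dimension (Theorem 5).

## 2 Background

Logarithms are natural, and $\log_+x=\max\{\log x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Vector Quantization

Let $X$ have a density on $\mathbb R^d$, and let $K\ge2$. A codebook $\phi=(z_1,\dots,z_K)$ has distortion
$$\mathcal E(\phi)=\mathbb E\min_j|X-z_j|^2 .$$
It is *optimal* if it minimizes $\mathcal E$. Optimal codebooks exist when $\mathbb E|X|^2<\infty$ [GL00]. We write $V_j$ for the nearest-neighbor cell of $z_j$ and $p_j=\mathbb P(X\in V_j)$.

Product quantization (PQ) uses a separate codebook on each of $M$ coordinate blocks. Scalar quantization (SQ) is the case $M=d$.

### 2.2 Log-Concave Sources

A source is *log-concave* if it has a density whose logarithm is concave. Examples include Gaussians, products of exponential laws, and uniform laws on convex bodies. Its *whitening* is $Z=\operatorname{Cov}(X)^{-1/2}(X-\mathbb EX)$. We call $X$ *whitened* if its covariance is a multiple of the identity. We call it *$B$-sub-Gaussian* if
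$$\mathbb Ee^{\langle\theta,Z\rangle}\le e^{B|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^d .$$
Necessarily $B\ge1$, and Gaussians have $B=1$.

## 3 Toward a Quantitative Measure of Utilization

The fraction of indices with $p_j>0$ ignores how often each is used. We study
$$p_{\max}=\max_jp_j,\qquad H=\sum_jp_j\log(1/p_j).$$
The codebook perplexity $e^H$ is at least $1/p_{\max}$. Any set of codewords receiving half of the inputs has at least $1/(2p_{\max})$ members. The *entropy deficit* $\log K-H$ is the saving available from ideal entropy coding of a token under its marginal law.

The nearest-neighbor and centroid conditions alone allow a large deficit. Apply the optimal three-level scalar quantizer to each coordinate of a standard Gaussian. The resulting $K=3^d$ codewords form a fixed point of Lloyd's algorithm. The three scalar cells are not equiprobable: equal masses would give thresholds near $\pm0.43$ and outer centroids near $\pm1.09$, violating the midpoint rule. Hence
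$$\log K-H\ge cd,\qquad Kp_{\max}\ge e^{cd},\tag{1}$$
although every codeword is used.

Three questions follow. **(Q1)** How much balance does distortion minimization force? **(Q2)** Can a globally optimal codebook collapse? **(Q3)** When is the entropy deficit bounded by a constant?

## 4 A Sharp Utilization Law

Throughout this section,
$$\Lambda_{d,K}=1+\log\min\{d,K\}.$$

### 4.1 Stable Codebooks and a Packing Inequality

Call a codebook *stable* if moving any one codeword to any point of $\mathbb R^d$ cannot lower the distortion. Optimal codebooks are stable.

In a stable codebook, deleting any codeword strictly increases the distortion, since otherwise that codeword could be profitably moved. Thus the codewords are distinct and every $p_j>0$. Stability also gives $z_j=\mathbb E[X\mid V_j]$. Define
$$G_j(x)=\min_{i\ne j}|x-z_i|^2-|x-z_j|^2,\qquad g_j=\mathbb E[G_j(X)\mid V_j].$$
Deleting $z_j$ increases the distortion by exactly $p_jg_j$. Let $\lambda_j$ be the largest eigenvalue of $\operatorname{Cov}(X\mid V_j)$, and put $m=\max_jp_j\lambda_j$.

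**Proposition 1.** *For a stable codebook of a log-concave source, the following hold for every $j$.*

*(a) The deletion cost $p_jg_j$ is at least the reduction in distortion from adding any one point to the codebook. Moreover, $p_jg_j\ge cm$.*

*(b) For every $i\ne j$, we have $g_j\le|z_i-z_j|^2$.*

*(c) For every $\beta\ge2/g_j$,*
$$\sum_{i=1}^Kp_i\,e^{-\beta|z_i-z_j|^2}\le2p_j .$$

Appendix A contains the proof. By (a), a rarely used codeword has a large gap $g_j$. Part (c) limits how many such codewords can coexist, without any dependence on dimension.

### 4.2 What Distortion Minimization Guarantees

**Theorem 2.** *For every $d\ge1$ and $K\ge2$, every stable codebook of a log-concave source on $\mathbb R^d$ satisfies*
$$\frac{c}{K^3\log^2K}\le p_j\le\frac{C\Lambda_{d,K}}K\qquad\text{for all }j.$$
*In particular, its perplexity is at least $cK/\Lambda_{d,K}$.*

Appendix B contains the proof. The constants do not depend on the covariance. The theorem therefore covers sources in which some directions are finely quantized and others are barely quantized at all.

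### 4.3 Collapse at the Global Optimum

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every $d\ge1$ and $K\ge2$, there is a log-concave source on $\mathbb R^d$, with independent coordinates, such that every optimal codebook has a subset of at most $C_\varepsilon K/\Lambda_{d,K}$ codewords with total probability at least $1-\varepsilon$.*

**Corollary 4.** *Take suprema over log-concave sources on $\mathbb R^d$ and their optimal $K$-point codebooks. Then*
$$c\Lambda_{d,K}\le\sup Kp_{\max}\le C\Lambda_{d,K}.$$
*As $\min\{d,K\}\to\infty$,*
$$\sup(\log K-H)=(1+o(1))\log\log\min\{d,K\}.$$

Both are proved in Appendix C. The example has many coordinates with exponential tails. A codeword placed in one of these tails is seldom selected, but it saves order $\Lambda_{d,K}$ in squared error when it is. Such placements compete successfully with further refinement of the frequently used cells.

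### 4.4 Constant-Factor Utilization in VQ, and a Comparison with PQ and SQ

**Theorem 5.** *Consider a stable codebook of a log-concave source on $\mathbb R^d$.*

*(a) If the source is $B$-sub-Gaussian, then $p_{\max}\le CB/K$. In particular, $p_{\max}\le C/K$ for every nondegenerate Gaussian.*

*(b) If the source is whitened and $K\ge2^d$, then $p_{\max}\le C/K$.*

The proof is in Appendix B.

For a standard Gaussian, part (a) gives a utilization counterpart to the distortion hierarchy in [Fan+26a]. Each subcodebook of an optimal PQ is optimal for its block, and entropy deficits add over independent blocks. The deficit is therefore $O(1)$ for VQ, $O(M)$ for PQ and $O(d)$ for SQ. By (1), three-level SQ attains the last order.

## 5 Conclusion

For log-concave sources, minimizing squared error guarantees an effective codebook of size at least $cK/(1+\log\min\{d,K\})$. In the worst case, that order of codewords receives nearly all inputs. These results support treating distortion as the primary objective, and they quantify the imbalance that this objective can still produce.

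## Appendix A. Proof of Proposition 1

We first list the external results used in the appendices. *Isotropic* means centered with identity covariance.

**(F1) Basic facts** [Pré73; LV07]. Marginals of log-concave functions are log-concave, as are restrictions to convex sets. A real isotropic log-concave variable $\xi$ has density at most $1$ and satisfies $\mathbb Ee^{c|\xi|}\le2$. Consequently $\mathbb E\xi_+\ge c$, and $\mathbb Ee^{\theta\xi}\le e^{C\theta^2}$ for $|\theta|\le c$. For every event $A$ of positive probability,
$$\mathbb E[\xi^2\mid A]\le C\log^2(e/\mathbb P(A)).$$

**(F2) The slicing theorem** [KL25]. A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.

**(F3) Stochastic localization** [Eld13]. Let $\mu$ be a compactly supported isotropic log-concave law on $\mathbb R^n$, with $n\ge2$. There are random probability measures $\mu_t$ with $\mathbb E\mu_t=\mu$, whose densities are $e^{-t|x|^2/2}$ times a log-concave function. Their means $a_t$ and covariances $A_t$ satisfy $a_0=0$ and $da_t=A_t\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion. For $T=c/\log n\le1$, with probability at least $1-1/n$,
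$$\tfrac12I\preceq A_t\preceq2I\qquad\text{for all }t\le T.$$
The last assertion is [BK25, Proposition 2.3 and (44)], combined with the bound $\kappa_n^2\le8$ on the third-moment parameter appearing there [Let26, proof of Theorem 1.1].

**Part (a).** The reduction in distortion from inserting a point can only increase after $z_j$ is deleted. Stability therefore gives the first claim.

Let $v$ be a top unit eigenvector of $\operatorname{Cov}(X\mid V_i)$. Set $\xi=\langle v,X-z_i\rangle$ and $t=\mathbb E[\xi_+\mid V_i]$. Since $V_i$ is convex, (F1) gives $t\ge c\sqrt{\lambda_i}$. Inserting $z_i+tv$ reduces the distortion by at least
$$p_i\,\mathbb E[(2t\xi-t^2)_+\mid V_i]\ge p_it^2\ge cp_i\lambda_i.$$
Maximize over $i$.

**Part (b).** We have $G_j(x)\le|x-z_i|^2-|x-z_j|^2$. The right side is affine in $x$, so its mean on $V_j$ is $|z_i-z_j|^2$.

**Part (c).** The function $G_j$ is concave. By (F1), $F(t)=\mathbb P(G_j\ge t)$ is log-concave. Also $F(0)=p_j$ and $\int_0^\infty F=p_jg_j$.

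Suppose $F(-t)=p_je^{at}$ with $a,t>0$. Log-concavity gives $F(u)\le p_je^{-au}$ for $u\ge0$, so $a\le1/g_j$. Thus $F(-t)\le p_je^{t/g_j}$ for all $t\ge0$, and
$$\mathbb Ee^{\beta\min\{G_j,0\}}=\int_0^\infty\beta e^{-\beta t}F(-t)\,dt\le\frac{\beta p_j}{\beta-1/g_j}\le2p_j.$$
On $V_i$, the function $\min\{G_j,0\}$ equals $|x-z_i|^2-|x-z_j|^2$, whose conditional mean is $-|z_i-z_j|^2$. Jensen's inequality on each cell finishes the proof. ∎

## Appendix B. Proof of Theorems 2 and 5

Translate and rotate so that $X=SZ$, where $Z$ is isotropic and $S=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$. Define the reverse water-filling rate
$$R(\tau)=\sum_{l=1}^d\log_+(s_l/\tau).$$
We will bound this rate using the heaviest cell, and then use it to count the light cells.

### B.1 Three Lemmas

**Lemma 6.** *There is a universal $C_*\ge1$ such that*
$$\mathbb E\big[\chi(Z)\,\psi(Z_1,\dots,Z_k)\,e^{\langle\theta,Z\rangle}\big]\le C_*^k\,e^{B|\theta|^2}\int_{\mathbb R^k}\psi\tag{2}$$
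*holds for all $0\le k\le d$ and all measurable $\psi\ge0$, in each of the following settings.*

*(i) $\chi=1$, $B=C$ and $|\theta|\le c$.*

*(ii) $\chi=1$, the source is $B$-sub-Gaussian, and $\theta$ is arbitrary.*

*(iii) $\eta\in(0,1/2]$, $B=C\log(d/\eta)$, and $\theta$ is arbitrary. Here $\chi:\mathbb R^d\to[0,1]$ is a suitable function, depending only on the source and $\eta$, with $\mathbb E\chi(Z)\ge1-\eta$.*

*Proof.* Let $f$ be any log-concave density, with mean $a$. Let $w_\theta$ be the marginal of $e^{\langle\theta,x-a\rangle}f(x)$ on the first $k$ coordinates. It is log-concave. Integrating $w_\theta((y_0+y)/2)\ge\sqrt{w_\theta(y_0)w_\theta(y)}$ over $y$ gives
$$2^k\int w_\theta\ge\sqrt{w_\theta(y_0)}\int\sqrt{w_\theta}.$$
Jensen's inequality and Cauchy–Schwarz on each fiber give
$$1\le\int w_{\theta/2}\le\int\sqrt{w_0w_\theta}\le\sqrt{\sup w_0}\int\sqrt{w_\theta}.$$
Hence
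$$\sup w_\theta\le4^k(\sup w_0)\Big(\int w_\theta\Big)^2.\tag{3}$$
Together with (F1) and (F2), this proves (i) and (ii).

For (iii), first assume that the support is compact. Append independent isotropic uniform coordinates to reach dimension $n=\lceil d/\eta\rceil$, and call the resulting law $\mu$. Let $\Omega$ be the event in (F3).

By the Brascamp–Lieb variance inequality, every exponential tilt of $\mu_T$ has covariance at most $I/T$. Therefore
$$\int e^{\langle\theta,x-a_T\rangle}d\mu_T\le e^{|\theta|^2/(2T)}.$$
On $\Omega$, we have $A_T\succeq I/2$, so (3) and (F2) give
$$\int\psi(x_1,\dots,x_k)e^{\langle\theta,x\rangle}d\mu_T\le C^ke^{|\theta|^2/T}e^{\langle\theta,a_T\rangle}\int\psi.$$
On $\Omega$, the martingale $\langle\theta,a_t\rangle$ has quadratic variation at most $4T|\theta|^2$ at time $T$. Its exponential supermartingale gives
$$\mathbb E[1_\Omega e^{\langle\theta,a_T\rangle}]\le e^{2T|\theta|^2}.$$
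The measure $\mathbb E[1_\Omega\mu_T]$ is dominated by $\mu$ and has mass at least $1-\eta$. Take its density with respect to $\mu$ and average over the appended coordinates. The result is the required $\chi$.

For general support, truncate and whiten to obtain compactly supported isotropic log-concave densities converging in $L^1$ to that of $Z$. Let $\chi$ be a weak-* limit point in $L^\infty$ of the corresponding functions. The mass bound passes to the limit. So does (2), with the factor $\psi e^{\langle\theta,\cdot\rangle}$ truncated at any finite height. Monotone convergence removes the truncation. ∎

**Lemma 7.** *Put $C_0=e^2\sqrt\pi\,C_*$. In any setting of Lemma 6, suppose that $\lambda_j\le\tau^2$ and $\mathbb E[\chi(Z)\mid V_j]\ge1/2$. Then there is a point $\tilde z_j$ with $|\tilde z_j-z_j|^2\le2\tau^2$ such that, for all admissible $\theta$,*
$$\langle\theta,S^{-1}\tilde z_j\rangle-B|\theta|^2\le\log(2/p_j)-R(C_0\tau).\tag{4}$$

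*Proof.* Reweight the law of $X$ by $\chi(Z)1_{V_j}(X)$ and normalize. Call the result $\nu$, and let $\tilde z_j$ be its mean. Since $\nu\le2\,\mathbb P(\cdot\mid V_j)$, we have $\mathbb E_\nu\langle v,X-z_j\rangle^2\le2\tau^2$ for every unit vector $v$. This gives the distance bound.

Let $k=\#\{l:s_l>C_0\tau\}$, and choose
$$\psi(y)=\exp\Big(-\tau^{-2}\sum_{l\le k}(s_ly_l-z_{j,l})^2\Big),\qquad\int\psi=\prod_{l\le k}\frac{\sqrt\pi\,\tau}{s_l}.$$
By Jensen's inequality under $\nu$, the left side of (2) is at least
$$\tfrac12p_j\exp\big(-2k+\langle\theta,S^{-1}\tilde z_j\rangle\big).$$
Taking logarithms gives (4). ∎

**Lemma 8.** *Let $\beta>0$. Suppose $x_1,\dots,x_N\in\mathbb R^d$ satisfy $\sum_ie^{-\beta|x_i-x_j|^2}\le8$ for every $j$. With $v_l=N^{-1}\sum_jx_{j,l}^2$,*
$$\log N\le\log8+\sum_l\min\big\{3\beta v_l,\ 3+\tfrac12\log_+(\beta v_l)\big\}.$$

*Proof.* Let $W$ be a uniform index, and let $Y$ be $x_W$ plus independent $N(0,\beta^{-1}I)$ noise. Let $W'$ be a conditionally independent copy of $W$ given $Y$. Data processing and the Gaussian maximum-entropy bound give
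$$I(W;W')\le\tfrac12\sum_l\log(1+\beta v_l).$$
Comparing the conditional mean with coordinatewise linear estimators gives
$$\beta\,\mathbb E|x_W-x_{W'}|^2=2\beta\,\mathbb E\big|x_W-\mathbb E[x_W\mid Y]\big|^2\le\sum_l\frac{2\beta v_l}{1+\beta v_l}.$$
Finally, the Gibbs variational inequality gives
$$\log\frac8N\ge\log\Big(N^{-2}\sum_{i,j}e^{-\beta|x_i-x_j|^2}\Big)\ge-I(W;W')-\beta\,\mathbb E|x_W-x_{W'}|^2.$$
Combining the three estimates proves the claim. ∎

### B.2 The Smallest Cell Probability

Write $p=p_{\max}\ge1/K$. Conditional on the heaviest cell, $X_1$ has density at most $1/(ps_1)$, hence variance at least $p^2s_1^2/12$. Thus $m\ge s_1^2/(12K^3)$.

Let $V_j$ be the lightest cell. By (F1), every centroid has norm at most $Cs_1\log(e/p_j)$. Proposition 1(a) and (b) now give
$$p_j\log^2(e/p_j)\ge cK^{-3}.$$
It follows first that $p_j\ge cK^{-4}$, and then that $p_j\ge c/(K^3\log^2K)$.

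### B.3 The Largest Cell Probability

We prove $Kp\le C\Lambda$ in four cases, which together give both theorems:

1. $\Lambda=1+\log K$.
2. $\Lambda=1+\log d$.
3. $\Lambda=B$, for a $B$-sub-Gaussian source.
4. $\Lambda=1$, for a whitened source with $K\ge2^d$. This case uses the conclusion of case 1.

Put $\sigma^2=m/p$. Lemma 7, applied to the heaviest cell in setting (i) with $\theta=0$, gives
$$R(C_0\sigma)\le\log(2/p).\tag{5}$$

**Step 1: Group the cells by probability.** For $t\in\{2,4,8,\dots\}$, set
$$q=p/t^2,\qquad\tau=t\sigma,\qquad\mathcal J_t=\{j:q<p_j\le4q\},\qquad N_t=|\mathcal J_t|.$$
These classes partition the codebook. For $j\in\mathcal J_t$ we have $\lambda_j\le\tau^2$, and $g_j\ge c\tau^2$ by Proposition 1(a).

We will choose universal constants $\delta\le1$ and then $r_0\ge1$. Define
$$s=\tau\sqrt{\frac{\delta}{\Lambda+\log^2t}},\qquad r=\frac s\sigma\le t,\qquad k=\#\{l:s_l>s\}.$$

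Two kinds of classes are easy to count. Those with $N_t<1/(pt)$ contain at most $1/p$ cells in total. Those with $r<r_0$ have $t^2\le C\Lambda$. Their cells have probability at least $cp/\Lambda$, so there are at most $C\Lambda/p$ of them.

Fix any remaining class. Then $r\ge r_0$ and $N_tq\ge t^{-3}$. Put
$$\Delta=\log(2/q)-R(C_0\tau),$$
which is nonnegative by (4).

**Step 2: Locate the codewords.** In cases 1, 3 and 4, let $\mathcal J'=\mathcal J_t$.

In case 2, take $\chi$ from Lemma 6(iii) with $\eta=1/(4t^3)$. Let $\mathcal J'$ consist of those $j\in\mathcal J_t$ with $\mathbb E[\chi(Z)\mid V_j]\ge1/2$. The discarded cells have total probability at most $2\eta\le N_tq/2$. Thus $|\mathcal J'|\ge N_t/2$ in all four cases.

Let $v_l$ be the average of $z_{j,l}^2$ over $\mathcal J'$. The union $A$ of these cells has probability at least $1/(2t^3)$, and their probabilities differ by factors of at most $4$. By Jensen's inequality and (F1),
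$$v_l\le4\,\mathbb E[X_l^2\mid A]\le Cs_l^2\log^2t.\tag{6}$$
We also claim, with $C$ independent of $\delta$, that
$$\sum_{l>k}v_l\le C(\Lambda+\log^2t)\,s^2(\Delta+1)+4\tau^2.\tag{7}$$

In cases 1–3, Lemma 7 gives
$$\sum_{l>k}z_{j,l}^2\le2s^2|S^{-1}\tilde z_j|^2+4\tau^2\qquad(j\in\mathcal J').$$
In case 1, maximizing (4) over $|\theta|=c$ gives $|S^{-1}\tilde z_j|\le C(\Delta+1)$. Section B.2 gives $\Delta+1\le C\log K$, so (7) follows.

In cases 2 and 3, maximizing (4) over all $\theta$ gives $|S^{-1}\tilde z_j|^2\le4B\Delta$. Since $B\le C(\Lambda+\log^2t)$, we again obtain (7).

In case 4, either $k=d$ and the sum is empty, or $k=0$. If $k=0$, then $R(C_0\tau)=0$. Case 1 gives $q\le C(\log K)/K$, so $\Delta+1\ge c\log K\ge cd$. Summing (6) proves (7).

**Step 3: Count the class.** By Proposition 1(c), the codewords indexed by $\mathcal J'$ satisfy the hypothesis of Lemma 8 with $\beta=C/\tau^2$. Use (7) for $l>k$ and (6) for $l\le k$. For a sufficiently small universal $\delta$, this gives
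$$\log N_t\le C+\frac\Delta{10}+\sum_{l\le k}\Big(C+\log_+\frac{s_l\log t}\tau\Big).\tag{8}$$

If $k=0$, then $N_t\le Cq^{-1/10}$. Nonempty classes have $q\ge cK^{-4}$. Summing a geometric series, all classes of this kind contain at most $CK^{2/5}$ cells.

If $k\ge1$, substitute $q=p/t^2$ in (8) and use (5). Dropping the nonpositive terms with $l>k$ yields
$$\log(N_tp)\le C+\tfrac15\log t+\sum_{l\le k}b_l,$$
where
$$b_l=C+\log_+\frac{s_l\log t}{\tau}-\frac9{10}\log_+\frac{s_l}{C_0\sigma}-\frac1{10}\log_+\frac{s_l}{C_0\tau}.$$
If the first $\log_+$ vanishes, then $b_l\le C-0.9\log r$, because $s_l>s$. Otherwise,
$$b_l\le C+\log\log t-0.9\log t\le C-0.8\log r.$$
Choose $r_0$ so large that $b_l\le-\frac12\log r$ in both situations. Since $k\ge1$,
$$N_tp\le Ct^{1/5}r^{-1/2}\le Ct^{-3/10}(\Lambda+\log^2t)^{1/4}.$$
The sum of the right side over $t=2,4,8,\dots$ is at most $C\Lambda^{1/4}$.

Adding all classes gives
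$$K\le C\Lambda/p+CK^{2/5}.$$
For $K$ above a universal constant, this implies $Kp\le C\Lambda$. For the remaining $K$, the same conclusion follows from $p\le1$. ∎

## Appendix C. Proof of Theorem 3 and Corollary 4

### C.1 The Source

By enlarging $C_\varepsilon$, we may assume that $\min\{d,K\}$ is large in terms of $\varepsilon$. Let $\eta\in(0,1)$ be a number depending only on $\varepsilon$, to be chosen below. Define $n,L,\ell,\alpha$ by
$$n=\lfloor\min\{d,K\}^{1/4}\rfloor,\qquad L=\log n,\qquad\ell=\frac K{nL},\qquad e^{-L/\alpha}=\frac\eta{nL^{3/2}}.$$
We may assume that $0.9\le\alpha<1$, $\ell\ge\sqrt L$ and $L\ge2$. Note that
$$\frac{\sqrt L}{\ell}\,e^{-L/\alpha}=\frac\eta K.\tag{9}$$

Let $U$ be uniform on $[0,\ell]$, and let $E_1,\dots,E_{d-1}$ be standard exponential variables, all independent. The source is $X=(U,Y)$, where
$$Y_i=E_i-1\quad(i\le n),\qquad Y_i=\alpha(E_i-1)\quad(i>n).$$
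Write $\mathbf e_i$ for the coordinate vectors of the $Y$-space.

The *score* of a point $z=(u,y)$ is
$$\Phi_z(X)=|Y|^2-|X-z|^2=2\langle y,Y\rangle-|y|^2-(U-u)^2.$$
Fix an optimal codebook $z_j=(u_j,y_j)$, and put $\Phi=\max_j\Phi_{z_j}$. Optimality means that this codebook maximizes $\mathbb E\Phi$.

### C.2 Conditional Means

Suppose $\max_i\theta_i\le1$ and $|\theta|\le1.2$. Then $\xi=\sum_i\theta_i(E_i-1)$ satisfies
$$\mathbb P(\xi\ge x)\le Ce^{-x}.\tag{10}$$
Indeed, the term with the largest coefficient is at most $E_i+1.2$. All other coefficients are below $0.85$, so the sum $\xi'$ of the other terms has $\mathbb Ee^{\xi'}\le e^{C|\theta|^2}$. Conditioning on $\xi'$ gives (10).

For an event $A$ of positive probability, define
$$y_A=\mathbb E[Y\mid A],\qquad w_A^2=\operatorname{Var}(U\mid A),\qquad\Gamma_A=|y_A|^2-w_A^2=\max_z\mathbb E[\Phi_z\mid A].$$
Let $\pi(u)=\mathbb P(A\mid U=u)$. Integrating (10) on each section gives
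$$\mathbb E[\xi\mid A]\le C+\mathbb E[\log(1/\pi(U))\mid A].$$
Given $A$, the variable $U$ has density $\pi(u)/(\ell\,\mathbb P(A))$ and differential entropy at most $\log w_A+C$. Hence, for a universal $C_1$,
$$\mathbb E[\xi\mid A]\le h_A:=\log\frac{w_A}{\ell\,\mathbb P(A)}+C_1=L+\log\frac{Lw_A}{K\,\mathbb P(A)}+C_1.\tag{11}$$

Call $A$ *aligned* with an index $i\le n$ if $a:=y_{A,i}>0$ and $b:=|y_A-a\mathbf e_i|\le a/2$. Then
$$a+b/2\le h_A\ \text{ if $A$ is aligned},\qquad|y_A|\le\alpha h_A\ \text{ otherwise}.\tag{12}$$
For the first bound, apply (11) to $\xi=Y_i+\frac12\langle v,Y\rangle$, where $v$ is the unit direction of $y_A-a\mathbf e_i$. For the second, use $\xi=\langle v,Y\rangle/\alpha$, where $v$ is the unit direction of $y_A$. This choice is admissible because $v_i<2/\sqrt5<\alpha$ for $i\le n$. The direction of a zero vector is taken to be zero.

### C.3 Most Probability Lies in Aligned Cells

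We claim that any family of at most $K$ disjoint events satisfies
$$\sum_A\mathbb P(A)(\Gamma_A-L^2)_+\le CL,\tag{13}$$
with $C$ independent of $\eta$.

*Aligned events.* Let $M=\max\{L,Y_1,\dots,Y_n\}$ and $M_A=\mathbb E[M\mid A]\ge\max\{L,a\}$. By (12),
$$b\le2(h_A-L)_++2(M_A-a).$$
Thus $b\le4(h_A-L)_+$ or $b\le4(M_A-a)$. In the latter case, $b^2\le2a(M_A-a)\le M_A^2-a^2$. In both cases,
$$\Gamma_A\le M_A^2+16(h_A-L)_+^2-w_A^2\le M_A^2+C\log^2L+C\log_+^2\frac1{K\,\mathbb P(A)}.$$
Since $\mathbb P(M>L+x)\le e^{-x}$ for $x\ge0$, we have $\mathbb E(M^2-L^2)\le CL$. Also $x\log_+^2(1/(Kx))\le C/K$ for $x>0$. So the aligned events contribute at most $CL$ to (13).

*Unaligned events.* By (11) and (12),
$$\mathbb P(A)\le\frac{Cw_A}\ell\exp\Big(-\frac{\sqrt{\Gamma_A+w_A^2}}\alpha\Big).$$
For $\Gamma\ge1$ and $w\ge0$, the substitution $\sqrt{\Gamma+w^2}=\sqrt\Gamma+v$ shows that
$$we^{-\sqrt{\Gamma+w^2}/\alpha}\le C\Gamma^{1/4}e^{-\sqrt\Gamma/\alpha}.$$
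If $\Gamma_A\ge1$, write $\sqrt{\Gamma_A}=L+x$. Using (9), we obtain
$$\mathbb P(A)\le\frac{C\eta}K(1+x/L)^{1/2}e^{-x/\alpha}.\tag{14}$$
For $x\ge0$, multiply by $2Lx+x^2$. Each unaligned event then contributes at most $CL/K$, which proves (13).

Now consider the codewords $(u,L\mathbf e_i)$ with $i\le n$ and integer $u\in[0,\ell]$. There are at most $n(\ell+1)\le K$ of them. Since $\mathbb E\max_{i\le n}Y_i\ge L-1$, optimality gives
$$\sum_jp_j\Gamma_{V_j}=\mathbb E\Phi\ge L^2-2L-1.$$
Together with (13), this yields
$$\sum_jp_j(L^2-\Gamma_{V_j})_+\le CL.$$

For $1\le D\le L-1$, the cells with $\Gamma_{V_j}<(L-D)^2$ therefore have total probability at most $C/D$. Choose $D=D(\varepsilon)$ to make this at most $\varepsilon/2$. By (14), the remaining unaligned cells have total probability at most $C\eta e^{2D}$. Choose $\eta$ to make this at most $\varepsilon/2$.

Call a cell *good* if it is aligned and $\Gamma_{V_j}\ge(L-D)^2$. Good cells have total probability at least $1-\varepsilon$. It remains to count them.

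### C.4 Every Codeword Is Expensive to Delete

We show that
$$\gamma:=\min_jp_jg_j\ge c\eta L/K.\tag{15}$$

Applying (13) to the events $V_j\cap\{\Phi>L^2\}$ gives $\mathbb E(\Phi-L^2)_+\le CL$. By Markov's inequality, for a universal $C_2$, the event
$$\Omega=\{\Phi(X)\le L^2+C_2L,\ \ |Y|\le2\sqrt d\}$$
has probability at least $1/2$.

Put $\rho=L+C_2+4$. We may assume $\rho\le\log d\le\sqrt d$. Choose $I$ uniformly from $\{n+1,\dots,d-1\}$, independently of $X$, and let $X'=(U,Y+\rho\mathbf e_I)$. Then
$$\Phi_{z_j}(X')=\Phi_{z_j}(X)+2\rho\,y_{j,I}.$$

Let $F_j=\Omega\cap\{\Phi_{z_j}(X')\ge0,\ y_{j,I}>1\}$. On this event,
$$|U-u_j|\le3\sqrt d,\qquad\langle y_j,Y\rangle\ge|y_j|^2/2-\rho|y_j|.$$
If $|y_j|\le d^{1/20}$, at most $d^{1/10}$ coordinates of $y_j$ exceed $1$. If $|y_j|>d^{1/20}$, apply (10) to $\langle y_j,Y\rangle/|y_j|$. By independence of $U$, $Y$ and $I$,
$$\sum_j\mathbb P(F_j)\le\frac{6K\sqrt d}{\ell}\Big(\frac{d^{1/10}}{d-1-n}+Ce^{\rho-d^{1/20}/2}\Big).$$
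Since $K/\ell=nL\le d^{1/4}\log d$, this is below $1/6$ for large $d$. Thus, with probability at least $1/3$,
$$\Phi(X')\le L^2+C_2L+2\rho.\tag{16}$$

Partition $[0,\ell]$ into intervals with lengths between $\sqrt L$ and $2\sqrt L$. For some interval $J$ and index $i>n$, (16) has conditional probability at least $1/3$ given $U\in J$ and $I=i$. Let $u$ be the midpoint of $J$, and put $z=(u,\rho\mathbf e_i)$. Under this conditioning,
$$\Phi_z(X')\ge\rho^2-2\rho-L,$$
which exceeds the right side of (16) by at least $L$.

By the form of the exponential density, the law of $X$ dominates $e^{-\rho/\alpha}$ times the law of $(U,Y+\rho\mathbf e_i)$. Adding $z$ therefore reduces the distortion by at least
$$e^{-\rho/\alpha}\cdot\frac{\sqrt L}\ell\cdot\frac L3\ge\frac{c\eta L}K,$$
by (9). Proposition 1(a) now gives (15).

### C.5 Counting the Good Cells

Set $\tau_j^2=\gamma/p_j\le g_j$. Proposition 1(a) gives $w_{V_j}^2\le\lambda_j\le C\tau_j^2$. By (11) and (15),
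$$h_{V_j}\le L+3\log\tau_j+C_\varepsilon.$$

For a good cell aligned with $i$, we have
$$L-D\le|y_j|\le a+b/4,\qquad a+b/2\le h_{V_j}.$$
These inequalities give $b\le4(h_{V_j}-L+D)$ and $L-D-b/4\le a\le h_{V_j}$. Hence
$$|y_j-L\mathbf e_i|\le C\log_+\tau_j+C_\varepsilon.$$
Choose $\tau_0=\tau_0(\varepsilon)\ge2$ so that the right side is at most $\tau_j/4$ whenever $\tau_j\ge\tau_0$.

Suppose two good cells are aligned with the same index and have $\tau_j\ge\tau_l\ge\tau_0$. Then $|y_j-y_l|\le\tau_j/2$, whereas Proposition 1(b) gives $|z_j-z_l|\ge\tau_j$. Thus $|u_j-u_l|\ge1$. All the $u_j$ lie in $[0,\ell]$, so at most $n(\ell+1)\le2K/L$ good cells have $\tau_j\ge\tau_0$.

Each cell with $\tau_j<\tau_0$ has probability above $\gamma/\tau_0^2$. By (15), there are at most $C_\varepsilon K/L$ such cells. Since $L\ge c\Lambda_{d,K}$, Theorem 3 follows. ∎

### C.6 Proof of Corollary 4

The upper bounds follow from Theorem 2 and $H\ge\log(1/p_{\max})$. Theorem 3 with $\varepsilon=1/2$ gives the lower bound on $Kp_{\max}$.

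For the entropy, condition on whether the index belongs to the subset in Theorem 3. When $\Lambda_{d,K}\ge C_\varepsilon$, this gives
$$\log K-H\ge(1-\varepsilon)\log(\Lambda_{d,K}/C_\varepsilon)-\log2.$$
Let $\min\{d,K\}\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix D. Relationship to Classical Quantization Theory

The closest earlier result is due to Graf, Luschgy and Pagès [GLP12]. For a broad class of densities, they prove that $p_j$ has order $1/K$ for cells meeting a fixed compact subset of the interior of the support. Their constants depend on the source and that subset. Sharper one-dimensional asymptotics appear in [DFP04], and local distortion estimates for Ahlfors–David measures appear in [Zhu17]. To our knowledge, neither the uniform bound in Theorem 2 nor the collapse in Theorem 3 was previously known.

Gersho's high-resolution heuristic [Ger79] predicts
$$Kp_j\approx f(z_j)^{2/(d+2)}\int f^{d/(d+2)}$$
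for a density $f$. For log-concave $f$, this expression is at most $e^2$. Theorem 3 shows that the prediction cannot hold uniformly over sources in large dimensions, even when $K$ is arbitrarily large relative to $d$.

Several ingredients have precedents. Comparing deletion costs with insertion gains is standard in quantization and local search [Fri97; Kan+04; GLP12]. The exponential inequality behind Proposition 1(c) resembles the constraint in Csiszár's dual formula for the rate-distortion function [Csi74]. Using stochastic localization for Gaussian comparison, as in Lemma 6(iii), follows [EL14; BK25]. The new steps are the packing inequality for centroids, its combination with Lemma 7 to count light cells, and the matching construction.

## Appendix E. Limitations

The results concern population distortion, squared error and a fixed log-concave source. Learned latents may be multimodal, and we do not claim that a particular training procedure reaches a stable codebook. Some assumption on the source is necessary, since an atom of mass $1/2$ forces $p_{\max}\ge1/2$ for every $K$.

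The entropy bounds concern one token's marginal law. Dependence between tokens can permit further compression. The source in Theorem 3 depends on $d$, $K$ and $\varepsilon$, and we have not computed the universal constants.

Only the $1+\log d$ upper bound uses the recent preprints [BK25; Let26], through (F3). The $1+\log K$ upper bound and Theorem 5 use (F1) and (F2). Theorem 3 uses only (F1).
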